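# The Price of a Soft Penalty in Physics-informed Statistical Learning: Sharp Bounds for Every Noise Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear differential equation can enter a least squares problem as a hard constraint on its residual or as a soft penalty. The small-ball method gives comparable upper bounds for the two estimators, which suggests that the choice does not matter statistically. In this paper, we compare their actual errors in convex classes and show that it does. For every noise distribution with finite variance, we determine the worst-case price of the best deterministic penalty weight in terms of a one-dimensional Hardy-type inequality. The price is at most of order $n^{-1/2}$ if, and only if, the noise satisfies a Poincaré inequality. In particular, there are convex classes with absolute small-ball constants in which the hard constraint has error $O(n^{-1/2})$ while, with constant probability, every weight gives an error of order at least $n^{-1/4}$ under Rademacher noise, $n^{-1/2+1/\nu}$ under Student noise with $\nu$ degrees of freedom, and $1$ under the worst noise of unit variance. For convex subsets of a $q$-dimensional space, the worst-case loss is a factor of exact order $q^{1/4}$.

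## 1. Introduction

Consider the model $Y=u^\star(X)+e$, in which $X$ has distribution $\mu$ and the noise $e$ is independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$. We observe $n$ independent copies $S_n=((X_i,Y_i))_{i\le n}$ of $(X,Y)$. We write $\|\cdot\|$ for the norm of $L_2(\mu)$ and $\|h\|_n^2=n^{-1}\sum_i h(X_i)^2$. Given a convex class $\mathscr H$ and a linear equation $\mathscr Du=g$ that $u^\star$ satisfies approximately, let

$$L_n(h)=\frac1n\sum_{i=1}^n(h(X_i)-Y_i)^2,\qquad \Psi(h)=\|\mathscr Dh-g\|^2 .$$

The *soft* estimator with weight $\lambda\ge0$ and the *hard* estimator with tolerance $\tau$ are

$$\hat h_\lambda\in\operatorname*{arg\,min}_{h\in\mathscr H}\{L_n(h)+\lambda\Psi(h)\},\qquad \tilde h_\tau\in\operatorname*{arg\,min}_{h\in\mathscr H,\ \Psi(h)\le\tau}L_n(h).$$

Marcondes [14] asks, as question **(A)**, how the error rates of these estimators compare. For linear classes of finite dimension, and under a second moment condition on the noise, he proves that their small-ball upper bounds agree for suitable $\lambda$. The agreement is exact when the physics is exact, and up to a constant factor when it is misspecified. He points out that this only compares upper bounds, and expects the conclusion to hold for the true rates in general.

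We determine how far this expectation is justified. The question we answer is the following.

> *If the hard estimator has a small error in a given problem, how small can the error of the soft estimator be made by choosing $\lambda$ with full knowledge of that problem, but before seeing the sample?*

### 1.1. Soft penalties in physics-informed learning

The bounds of [14] rest on the small-ball method of Mendelson [15]. They extend those of Lecué and Mendelson [13], who showed that a regularised estimator obeys essentially the bound available for least squares on the sub-level set of the penalty at the target. More recently, Doumèche [7] and Gogolashvili [9] obtained minimax rates under an approximate physical law, over Sobolev and kernel classes, and showed that tuned soft penalties attain them for several families of equations, in some cases up to logarithms. These works compare the soft estimator with an upper bound or with a minimax rate. They do not compare it with the error that the hard estimator actually makes.

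### 1.2. Penalised and constrained least squares

The closest comparisons of actual errors that we know concern Gaussian models. Foygel and Mackey [8, Proposition 1] and Amelunxen, Lotz, McCoy and Tropp [1] compare the distance from a Gaussian vector to a normal cone with its distance to the best fixed multiple of a subdifferential. The former assume a decomposability condition, and the latter have an error term that depends on the norm. Oymak and Hassibi [17] identify these quantities with the small-noise risks of constrained and penalised denoising. The idea of replacing a random Lagrange multiplier by a typical value comes from this literature.

Chatterjee [6] and Bellec [4] characterise the error of convex least squares estimators at each target. Isoperimetric hypotheses on the noise appear as sufficient conditions in [12, 19], and Han and Wellner [11] show that heavy tails can slow down least squares itself. We are not aware of an earlier necessary condition on the noise for penalised and constrained least squares to have the same rate.

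### 1.3. Functional inequalities for the noise

Our answer involves a variant of the weak Poincaré inequalities of Röckner and Wang [18], which were applied to heavy-tailed product measures in [2]. The variant is anchored at the origin, as in Hardy's inequality [16], and it restricts the curvature of the test function. The dichotomy we obtain was suggested by the theorem of Gozlan, Roberto and Samson [10] that dimension-free concentration forces a Poincaré inequality. Our proofs do not use these results.

### 1.4. Main contributions

- For every noise distribution, we construct convex small-ball classes in which the hard estimator has the parametric rate, and we bound from below the error of the soft estimator for all weights (Theorem 2.3).
- We prove a matching upper bound for all convex classes, convex penalties and designs (Theorem 2.4). Hence soft penalties preserve the parametric rate exactly when the noise satisfies a Poincaré inequality (Corollary 3.1).
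- We show that the constant factor of [14] becomes a factor $q^{1/4}$ when actual errors are compared in convex subsets of a $q$-dimensional space (Proposition 3.3).

### 1.5. Paper structure

Section 2 introduces the relevant quantities and states the main results. Section 3 evaluates them for specific noise distributions and for finite-dimensional classes. Section 4 discusses extensions and limitations, and Section 5 concludes. All proofs are in Section 6.

## 2. Lower and upper bounds for the price of a soft penalty

Throughout, $c$ and $C$ denote positive absolute constants. Statements about $\hat h_\lambda$ and $\tilde h_\tau$ apply to every minimiser. As in [14], the infima and suprema that we consider are assumed to be measurable.

### 2.1. Small-ball property and easy problems

A class has the small-ball property with constants $(\kappa,\epsilon)$ if $\Pr(|f(X)-h(X)|\ge\kappa\|f-h\|)\ge\epsilon$ for all $f,h$ in it. The purpose of this property is to make likely the lower isometry event

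$$\mathcal I(\theta,r)=\big\{\|f-h\|_n^2\ge\theta\|f-h\|^2\ \text{ for all } f,h\in\mathscr H\text{ with }\|f-h\|\ge r\big\}.$$

By [15], this event has high probability when $\theta$ is of order $\kappa^2\epsilon$ and $r$ exceeds the local Rademacher fixed point $r_Q$ of $\mathscr H-\mathscr H$. We work directly with the event.

Our examples use the transport equation, which is one of the examples of [14].

**Definition 2.1.** Fix $n$ and the noise distribution. Let $\mu$ be uniform on $[0,1]^2$, $\mathscr D=\partial_t+\partial_x$ and $g=0$. A pair $(\mathscr H,u^\star)$ is an *easy problem of dimension $q$* if $\mathscr H$ is a compact convex subset of a $q$-dimensional space $E$ of smooth functions, $u^\star\in\mathscr H$, $\tau:=\Psi(u^\star)>\inf_{\mathscr H}\Psi$, and:

(i) $E$ has the small-ball property with constants $(1/5,1/256)$;

(ii) $\mathcal I(1/4,4\sigma/\sqrt n)$ has probability at least $1-\exp(-n/128)$;

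(iii) for every $\eta\in(0,1)$, with probability at least $1-\eta-\exp(-n/128)$,
$$\|\tilde h_\tau-u^\star\|\le\frac{4\sigma}{\sqrt{\eta n}} .$$

The constraint set in (iii) is the class $\mathscr H_\Psi$ of [14]. Thus, in an easy problem, the hard estimator is as accurate as if there were a single unknown parameter.

### 2.2. A length scale of the noise

**Definition 2.2.** For $w>0$, let $\Phi_w$ be the set of differentiable $\varphi:\mathbb R\to[-1,1]$ such that $\varphi(0)=0$ and $\varphi'$ is $w^{-2}$-Lipschitz. For $\alpha>0$, and with $\sup\emptyset=0$, let

$$\omega(\alpha)=\sup\big\{w>0:\ \mathbb E\varphi(e)^2\ge w^2\,\mathbb E\varphi'(e)^2+\alpha\ \text{ for some }\varphi\in\Phi_w\big\}.$$

The function $\omega$ is non-increasing, and it is finite by Proposition 3.2. A function $\varphi$ as in the definition exists for every $w<\omega(\alpha)$, whereas

$$\mathbb E\varphi(e)^2\le w^2\,\mathbb E\varphi'(e)^2+\alpha\qquad\text{for all } w>\omega(\alpha),\ \varphi\in\Phi_w. \tag{2.1}$$

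Informally, $\omega(1/n)$ is the largest Euclidean distance between two sets of noise vectors that both have non-negligible probability. The hard estimator is a soft estimator whose weight is a random Lagrange multiplier. A convex class can make this multiplier vanish on one of the two sets and be large on the other, and then no fixed weight suits both.

### 2.3. Statement of main results

**Theorem 2.3 (Lower bound).** *Fix a noise distribution, $\delta\in(0,1]$ and a real number $1\le m\le n/3$ such that $\omega(\delta/m)\ge\sigma$. There is an easy problem of dimension at most $C(m/\delta^2)^4$ such that, for every $\lambda\ge0$, with probability at least $c\delta$,*

$$\|\hat h_\lambda-u^\star\|\ \ge\ c\,\delta^{3/2}\,\frac{\omega(\delta/m)}{\sqrt n}.$$

The choice $m=n/3$ gives the largest lower bound, and a fixed $m$ gives a dimension that does not depend on $n$. The next theorem shows that the construction is optimal.

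**Theorem 2.4 (Upper bound).** *Let $\mu$ and $u^\star\in L_2(\mu)$ be arbitrary, let $\mathscr H\subset L_2(\mu)$ be convex, and let $\Psi:\mathscr H\to[0,\infty)$ be convex. Fix $\tau>\inf_{\mathscr H}\Psi$, $r_0>0$ and $\delta\in(0,1)$. There are a deterministic $\lambda\ge0$ and an event of probability at least $1-\delta$ on which the following holds. If $\|\tilde h_\tau-u^\star\|\le r_0$ and $\mathcal I(\theta,r_1)$ occurs for some $\theta\in(0,1]$ and $r_1\geq 0$, then*

$$\|\hat h_\lambda-u^\star\|\ \le\ r_1+\frac{C}{\theta\delta}\left(r_0+\frac{\omega(\delta/(128n))}{\sqrt n}\right). \tag{2.2}$$

No bound on the multiplier process appears in (2.2). The number $r_0$ may be a quantile of the true error of the hard estimator, even when that error is far below its small-ball bound.

## 3. Effect of the noise on the price of a soft penalty

For an easy problem, consider the infimum of those $x$ for which some $\lambda\geq 0$ gives $\Pr(\|\hat h_\lambda-u^\star\|\le x)\ge1-\delta$. Let $\Pi_n(\delta)$ be the supremum of this quantity over all easy problems.

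The noise satisfies a *Poincaré inequality* if there is $C_P<\infty$ such that $\operatorname{Var}\varphi(e)\le C_P\,\mathbb E\varphi'(e)^2$ for all bounded $\varphi$ with Lipschitz derivative.

**Corollary 3.1.** *Let $0<\delta\le c$ and $n\ge128\log(4/\delta)$. Then*

$$c\,\delta^{3/2}\,\frac{\omega(C\delta/n)}{\sqrt n}\ \le\ \Pi_n(\delta)\ \le\ \frac{C}{\delta^{3/2}}\cdot\frac{\sigma+\omega(c\delta/n)}{\sqrt n},$$

*where the lower bound requires $\omega(C\delta/n)\ge\sigma$. In particular, for fixed $\delta$, we have $\Pi_n(\delta)=O(n^{-1/2})$ if, and only if, the noise satisfies a Poincaré inequality.*

### 3.1. Examples

**Proposition 3.2.**

*(a) For $2\le k\le4$, $\ \omega(\alpha)\le\sqrt2\,(\mathbb E|e|^k/\alpha)^{1/k}$.*

*(b) The function $\omega$ is bounded if, and only if, the noise satisfies a Poincaré inequality.*

*(c) If the support of $e$ is not an interval, then $\liminf_{\alpha\to0}\alpha^{1/4}\omega(\alpha)>0$.*

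*(d) For Student noise with $\nu>2$ degrees of freedom, $\omega(\alpha)\asymp\alpha^{-1/\nu}$ as $\alpha\to0$.*

*(e) If $e=\pm\sigma/\sqrt\alpha$ with probability $\alpha/2$ each, and $e=0$ otherwise, then $\omega(\alpha)\ge0.4\,\sigma/\sqrt\alpha$.*

For a small fixed $\delta$, we obtain the following worst-case errors in easy problems.

| Noise | Hard constraint | Best fixed weight |
|---|---|---|
| Gaussian, Laplace, uniform | $O(n^{-1/2})$ | $O(n^{-1/2})$ |
| Student, $\nu>2$ | $O(n^{-1/2})$ | $\asymp n^{-1/2+1/\nu}$ |
| Rademacher, centred Poisson | $O(n^{-1/2})$ | $\asymp n^{-1/4}$ |
| Worst law of unit variance, for each $n$ | $O(n^{-1/2})$ | $\asymp 1$ |

The last row follows from (a), and from (e) with $\alpha=3/n$. It shows that, under a small-ball condition and a variance bound alone, the parametric rate for the hard estimator does not even imply uniform consistency of the best-tuned soft estimator. The third row shows that no tail assumption restores the equivalence, since it fails for bounded noise.

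### 3.2. Finite-dimensional classes

The explicit rates of [14] assume $n\ge1024\,q/(\kappa\epsilon)^2$, which ensures $r_Q=0$. The separation persists in this regime. For any noise without a Poincaré inequality, Theorem 2.3 with a large fixed $m$ gives an arbitrarily large ratio between the two errors, for all large $n$, in a dimension that does not depend on $n$. The next result gives the worst-case dependence on the dimension.

**Proposition 3.3.**

*(a) In the setting of Theorem 2.4, assume that $\mathscr H-u^\star$ lies in a space of dimension $q$. Then the theorem also holds with (2.2) replaced by*

$$\|\hat h_\lambda-u^\star\|\le r_1+\frac C{\theta\delta}\left(r_0^2+r_0\,\sigma\sqrt{\frac qn}+\frac{\sigma^2}n\right)^{1/2}.$$

*(b) For every $q\ge C$ there is a bounded symmetric noise of variance $\sigma^2$ with the following property. For every $n\ge q$, there is an easy problem of dimension $q$ in which every $\lambda\ge0$ satisfies*

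$$\Pr\left(\|\hat h_\lambda-u^\star\|\ge c\,\sigma\,\frac{q^{1/4}}{\sqrt n}\right)\ge\frac18 .$$

When $r_0\asymp\sigma/\sqrt n$, the two bounds have the same order. The error of the soft estimator can thus be the geometric mean of the hard-constraint rate and the unconstrained rate $\sigma\sqrt{q/n}$, and it cannot be worse.

## 4. Extensions and limitations

The transport equation is not essential. The lower bounds hold for every constant-coefficient operator of positive order on the square, and for every forcing term (Remark 6.4). This covers the heat, wave and Helmholtz equations.

By conditioning, the lower bounds also hold for random weights that are independent of $S_n$, such as weights tuned on another data set or on simulations from the true model. They include $\lambda=0$, so in our examples the hard constraint improves on plain least squares as well.

### 4.1. Limitations

The lower bounds do not apply to weights computed from $S_n$, and they cannot, because the Lagrange multiplier is such a weight. They concern approximate physics, $\Psi(u^\star)>\inf_{\mathscr H}\Psi$. When $\tau=\inf_{\mathscr H}\Psi$ and the class is compact and finite-dimensional, every limit point of $\hat h_\lambda$ as $\lambda\to\infty$ is a hard estimator.

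The classes that we construct depend on $n$ and on the noise distribution. They are convex but not linear, and their Sobolev norms are not uniformly bounded. They do not contradict any theorem of [14], but they limit what can be proved under its general assumptions. Finally, the weight in Theorem 2.4 depends on the unknown distribution, and we have not optimised the powers of $\delta$.

## 5. Final remarks

Equal upper bounds for soft penalties and hard constraints can hide a polynomial gap between their errors. Over convex classes, the size of the gap is governed by the isoperimetry of the noise, and moment conditions cannot remove it. Under a Poincaré inequality, the equivalence proposed in [14] holds for the actual errors at each target, up to the lower isometry scale and a parametric term. Without one, it fails. It remains open whether the gap occurs in standard shape-constrained classes, and what the exact price is when several residuals carry separate weights.

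## 6. Proof of results

We use the inequalities of Hoeffding and Efron–Stein, and the maximal inequality for sub-Gaussian variables [5]. We also use the Paley–Zygmund inequality in the form $\Pr(U^2\ge\frac12\mathbb EU^2)\ge(\mathbb EU^2)^2/(4\,\mathbb EU^4)$.

### 6.1. Proof of Theorem 2.3

The class has one direction that is visible in $L_2(\mu)$ and carries the whole residual. It also has many narrow travelling waves, which solve the equation and can fit noise at almost no cost in $L_2(\mu)$, as in benign overfitting [3]. The coefficient of the visible direction determines how much noise the waves may fit.

For a point $(x,t)$, let $y=x-t\bmod1$. Under $\mu$, the variables $y$ and $t$ are independent and uniform. Smooth periodic functions of $y$ solve $\mathscr Dh=0$. Let $y_i$ be the value of $y$ at $X_i$.

Fix $1\le m\le n/3$ and an integer $N\ge2$, and let $\gamma^2=m/(nN)$. Choose disjoint open intervals $I_1,\dots,I_N\subset(0,1/3)$ of length $\gamma^2$, and define $\xi\in\mathbb R^N$ by

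$$\xi_j=\sum_{i:\,y_i\in I_j}e_i .$$

A *collision* occurs if some $I_j$ contains two of the $y_i$. Its probability is at most $\binom n2N\gamma^4\le m^2/(2N)$.

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms. A subset of $\mathbb R^N$ is *solid* if it is non-empty and stable under replacing coordinates by zero.

**Definition 6.1.** An *$(r,p,R)$-gap* is a pair of solid compact convex sets $K_0\subset K_1\subset\{|z|_1\le R\}$ with the following property. With $K_s=(1-s)K_0+sK_1$ and $\Gamma(s)=\operatorname{dist}(\xi,K_s)^2$, each of the events

$$\mathcal A=\{\Gamma\text{ is constant on }[0,1]\},\qquad \mathcal B=\{\Gamma(s)-\Gamma(1)\ge r^2(1-s)\text{ for all }s\in[0,1]\}$$

has probability at least $p$.

The sets $K_s$ are solid and increase with $s$. We first turn a gap into a regression problem.

**Lemma 6.2.** *Let $c_0=10^{-5}$. Assume that an $(r,p,R)$-gap exists and that $\beta:=R\sqrt{m/N}$ satisfies*

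$$N\ge4m^2/p,\qquad\beta\le\sigma,\qquad\sigma\beta\sqrt{\log(2N)}\le c_0\,p\,r^2. \tag{6.1}$$

*Then there is an easy problem of dimension $N+1$ such that, for every $\lambda\ge0$, with probability at least $p/2$,*

$$\|\hat h_\lambda-u^\star\|\ge\frac{c_0}{\sqrt n}\min\Big\{r,\frac{\sqrt p\,r^2}\sigma\Big\}.$$

*Proof.* **The class.** Choose smooth functions of $y$, with values in $[0,1]$, as follows.

- For $1\le j\le N$, $b_j$ is supported in $I_j$. The set $\bigcup_j\{y\in I_j:b_j(y)\ne1\}$ has measure at most $p/(8n)$.
- $b$ is supported in $(1/3,2/3)$, is symmetric about $1/2$, and equals $1$ on $[3/8,5/8]$.
- $b_0$ is supported in $(2/3,1)$, and $\int b_0^2=1/4$.

Define

$$\chi_j=b(y)\sin(2\pi4^jy),\qquad v=b_0(y)\cos(2\pi t),\qquad\zeta_z=\sum_{j=1}^Nz_j(b_j+\gamma\chi_j).$$

The $\chi_j$ have mean zero, and their only purpose is to ensure the small-ball property. We have $\mathscr D\zeta_z=0$, $\mathscr Dv\ne0$, $\|v\|^2=1/8$ and $\|\zeta_z\|^2\le\frac32\gamma^2|z|^2$. Let

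$$\varrho=\frac{\min\{r,\sqrt p\,r^2/\sigma\}}{1000\sqrt n},\qquad\mathscr H=\{h_{s,z}=\varrho sv+\zeta_z:\ s\in[0,1],\ z\in K_s\},\qquad u^\star=h_{1/2,0}.$$

The parameter set is the convex hull of $\{0\}\times K_0$ and $\{1\}\times K_1$, so $\mathscr H$ is compact and convex. Since $\Psi(h_{s,z})=\varrho^2\|\mathscr Dv\|^2s^2$, the hard constraint is $s\le1/2$. Since $\gamma R=\beta/\sqrt n$,

$$\|\zeta_z\|^2\le\frac{3\sigma^2}{2n}\qquad\text{for }z\in K_1. \tag{6.2}$$

Let $Q=\sum_iv(X_i)^2$ and $W=\sum_ie_iv(X_i)$. Then $\mathbb EW^2=n\sigma^2/8$, and Hoeffding's inequality gives $\Pr(Q<n/16)\le\exp(-n/128)$. The three types of functions have disjoint supports, so

$$nL_n(h_{s,z})=\sum_ie_i^2+P_1(s)+P_2(z)+P_3(z),\qquad P_1(s)=Q\varrho^2(s-\tfrac12)^2-2W\varrho(s-\tfrac12).$$

Here $P_2(z)$ and $P_3(z)$ are the values of $\sum_i[f(X_i)^2-2e_if(X_i)]$ at $f=\sum_jz_jb_j$ and at $f=\gamma\sum_jz_j\chi_j$, respectively.

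**Property (i).** Let $h=av+\zeta_z$ with $a\in\mathbb R$ and $z\in\mathbb R^N$. Put $f=av+\gamma\sum_jz_j\chi_j$ and $T^2=a^2+\gamma^2|z|^2$. Then $|h|\ge|f|$ pointwise, and $\|h\|^2\le\frac32T^2$.

The sines are orthogonal on $[3/8,5/8]$, so $\|f\|^2\ge T^2/8$. In particular, the functions $h$ form a space of dimension $N+1$. Consecutive frequencies have ratio $4$, so only paired indices contribute to the fourth moment, and

$$\int_0^1\Big(\sum_jz_j\sin(2\pi4^jy)\Big)^4dy\le\tfrac34|z|^4.$$

Hence $\mathbb Ef(X)^4\le T^4$. By the Paley–Zygmund inequality, $h(X)^2\ge T^2/16\ge\|h\|^2/24$ with probability at least $1/256$.

**Property (ii).** A difference of two elements of $\mathscr H$ has the form $h=av+\zeta_z$, with $\|\zeta_z\|^2\le6\sigma^2/n$ by (6.2). If $\|h\|\ge4\sigma/\sqrt n$, then $a^2/8\ge\|h\|^2/2$. On $\{Q\ge n/16\}$, this gives $\|h\|_n^2\ge a^2/16\ge\|h\|^2/4$.

**Property (iii).** Let $h_{\tilde s,\tilde z}$ be a hard estimator. The function $h_{s,\tilde z}$ is feasible for all $s\in[\tilde s,1/2]$. Thus either $\tilde s=1/2$ or $P_1'(\tilde s)\ge0$, and in both cases $Q\varrho|\tilde s-\frac12|\le|W|$.

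With probability at least $1-\eta-\exp(-n/128)$, we have $|W|\le\sigma\sqrt{n/(8\eta)}$ and $Q\ge n/16$. Then $\varrho|\tilde s-\frac12|\,\|v\|\le2\sigma/\sqrt{\eta n}$, and (iii) follows from (6.2).

**The soft estimator.** Conditionally on the noise, each sum $\sum_ie_i\chi_j(y_i)$ is sub-Gaussian with variance proxy $\sum_ie_i^2$. Therefore

$$\mathbb E\sup_{z\in K_1}|P_3(z)|\le n\gamma^2R^2+2\gamma R\,\mathbb E\max_j\Big|\sum_ie_i\chi_j(y_i)\Big|\le\beta^2+2\sigma\beta\sqrt{2\log(2N)}\le4c_0pr^2 .$$

It follows that each of these four statements fails with probability at most $p/8$:

- there is no collision;
- $b_j(y_i)=1$ whenever $y_i\in I_j$;
- $\sup_{K_1}|P_3|\le r^2/1000$;
- $|W|\le\sigma\sqrt{n/p}$.

Assume that all four hold. By the last one and the choice of $\varrho$, we have $|P_1|\le2r^2/1000$ on $[0,1]$.

By the first two, $P_2(z)=\sum_{j\in O}(z_j^2-2\xi_jz_j)$, where $O$ indexes the intervals that contain a sample point. Since $K_s$ is solid and $\xi$ vanishes outside $O$, we have $\min_{K_s}P_2=\Gamma(s)-|\xi|^2$.

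Put $\bar\lambda=n\lambda\varrho^2\|\mathscr Dv\|^2$. Up to a term that does not depend on $s$,

$$\min_{z\in K_s}n\big(L_n+\lambda\Psi\big)(h_{s,z})=\Gamma(s)+\bar\lambda s^2+\mathrm{err}(s),\qquad|\mathrm{err}(s)|\le\frac{3r^2}{1000}. \tag{6.3}$$

Let $\hat s$ be the parameter of a soft estimator. There are two cases, and which one holds does not depend on the sample.

- Suppose $\bar\lambda\ge r^2/4$. On $\mathcal A$, the value of $\Gamma(s)+\bar\lambda s^2$ at any $s\ge1/4$ exceeds its value at $0$ by at least $r^2/64$. Hence $\hat s<1/4$ by (6.3).
- Suppose $\bar\lambda<r^2/4$. On $\mathcal B$, its value at any $s\le3/4$ exceeds its value at $1$ by at least $(1-s)(r^2-2\bar\lambda)\ge r^2/8$. Hence $\hat s>3/4$.

In either case, with probability at least $p/2$, we have $\|\hat h_\lambda-u^\star\|\ge\varrho\|v\|/4\ge\varrho/12$. ∎

We now obtain a gap from Definition 2.2.

**Lemma 6.3.** *Let $\delta\in(0,1]$, $p=\delta/1000$ and $N\ge m^2/p$, and assume $\omega(\delta/m)>0$. Then there is an $(r,p,R)$-gap with $r=\sqrt\delta\,\omega(\delta/m)/4000$ and $R=m\sigma/p$.*

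*Proof.* **Two distant sets.** Let $\alpha=\delta/m$ and $w=\omega(\alpha)/2$. Take $\varphi\in\Phi_w$ as in Definition 2.2. After multiplying it by a constant at most one, we may assume that $\mathbb E\varphi(e)^2=\alpha$ and $\mathbb E\varphi'(e)^2\le\alpha/w^2$.

Let $\bar e_i=e_i\mathbf 1\{y_i\in\bigcup_jI_j\}$ and $T=\sum_i\varphi(\bar e_i)$. The indicator has mean $m/n\le1/3$ and $\varphi(0)=0$, so $2\delta/3\le\operatorname{Var}T\le\delta$.

Let $U$ be the difference of two independent copies of $T$. It is a sum of independent symmetric variables bounded by $2$, so

$$\mathbb EU^4\le3(\mathbb EU^2)^2+4\,\mathbb EU^2\le10\,\mathbb EU^2.$$

The Paley–Zygmund inequality gives $\Pr(|U|\ge0.8\sqrt\delta)\ge\delta/30$. Thus $T$ is at distance at least $0.4\sqrt\delta$ from its median with probability at least $\delta/60$. Consequently, there is a number $T_0$ such that both $\{T\le T_0\}$ and $\{T\ge T_0+0.4\sqrt\delta\}$ have probability at least $\delta/120\ge8p$.

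Let $\psi(a)=|\varphi'(a)|\mathbf 1\{a\ne0\}$, and consider the vectors $z\in\mathbb R^N$ such that

$$\sum_j\psi(z_j)^2\le1000/w^2,\qquad|z|_1\le R .$$

Let $A$ consist of those with $\sum_j\varphi(z_j)\le T_0$, and let $B$ consist of those with $\sum_j\varphi(z_j)\ge T_0+0.4\sqrt\delta$.

By Markov's inequality, each of the events $\{\sum_i\psi(\bar e_i)^2>1000/w^2\}$ and $\{\sum_i|\bar e_i|>R\}$ has probability at most $p$. A collision also has probability at most $p$. Without collisions, the non-zero coordinates of $\xi$ are exactly the non-zero $\bar e_i$. Therefore

$$\Pr(\xi\in A)\ge5p,\qquad\Pr(\xi\in B)\ge5p,\qquad\Pr(|\xi|_1>R)\le p .$$

For reals $a\ne a'$, a Taylor expansion at one of them that is non-zero gives

$$|\varphi(a)-\varphi(a')|\le(\psi(a)+\psi(a'))|a-a'|+\frac{(a-a')^2}{2w^2}.$$

Take $z\in A$ and $z'\in B$, and put $x=|z-z'|/w$. Summing over coordinates and using the Cauchy–Schwarz inequality, we get $0.4\sqrt\delta\le2\sqrt{1000}\,x+x^2/2$. The right-hand side is at most $64x$ if $x\le1$. Hence

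$$\operatorname{dist}(A,B)\ge\Delta:=w\sqrt\delta/160 .$$

Let $M$ be a median of $|\xi|$, and let $\Sigma=\{z:\,\big||z|-M\big|<\Delta/8\}$. In each of the two cases below, we define sets $A',B'\subset\{|z|_1\le R\}$, each containing $\xi$ with probability at least $p$, and radii $0\le a_0<a_1$. In both cases, $K_0=\{|z|\le a_0,\ |z|_1\le R\}$.

**Case 1: $\Pr(\xi\notin\Sigma)\ge4p$.** For $a_0=M$ or for $a_0=M-\Delta/8$, both sets $\{|z|\le a_0\}$ and $\{|z|\ge a_0+\Delta/8\}$ contain $\xi$ with probability at least $2p$. Let $A'$ and $B'$ be their intersections with $\{|z|_1\le R\}$. Put

$$a_1=a_0+\Delta/16,\qquad K_1=\{|z|\le a_1,\ |z|_1\le R\}.$$

If $\xi\in A'$, then $\Gamma\equiv0$. If $\xi\in B'$, then

$$a_1\frac{\xi}{|\xi|}\in K_1\qquad\text{and}\qquad2(|\xi|-a_1)(a_1-a_0)\ge\frac{\Delta^2}{128}. \tag{6.4}$$

**Case 2: $\Pr(\xi\notin\Sigma)<4p$.** Let $A'=A\cap\Sigma$ and $B'=B\cap\Sigma$. Take $z\in A'$ and $z'\in B'$. From $\Delta\le|z|+|z'|<2M+\Delta/4$, we get $M>3\Delta/8$. So all vectors in $\Sigma$ have norm greater than $2M/3$.

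The directions $u=z/|z|$ and $u'=z'/|z'|$ satisfy $M|u-u'|\ge3\Delta/4$. Since $a^2+a'^2-2(aa')_+\ge(a-a')^2/2$ for all reals $a,a'$,

$$\sum_j(u_ju_j')_+\le1-\frac{|u-u'|^2}4\le1-\frac{\Delta^2}{8M^2}. \tag{6.5}$$

Put $a_1=M/2$ and $a_0=a_1(1-\Delta^2/(8M^2))>0$, and let

$$K_1=\Big\{z:\ |z|\le a_1,\ |z|_1\le R,\ \sum_j(u_jz_j)_+\le a_0\text{ for every direction }u\text{ of a vector in }A'\Big\}.$$

This set is solid, compact and convex, and it contains $K_0$.

If $\xi\in A'$ has direction $u$, then $K_1\subset\{\langle u,z\rangle\le a_0\}$ and $a_0u\in K_0$. Hence $\Gamma\equiv(|\xi|-a_0)^2$.

If $\xi\in B'$, then (6.4) holds again. Its first part follows from (6.5) and $a_1\le|\xi|$. Its second part follows from $|\xi|-a_1\ge M/6$ and $a_1-a_0=\Delta^2/(16M)$.

**Conclusion.** In both cases, $\xi\in A'$ implies $\mathcal A$. Now let $\xi\in B'$ and $a_s=(1-s)a_0+sa_1$. The set $K_s$ lies in the ball of radius $a_s$ and contains $a_s\xi/|\xi|$, so $\Gamma(s)=(|\xi|-a_s)^2$. By (6.4),

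$$\Gamma(s)-\Gamma(1)\ge2(|\xi|-a_1)(a_1-a_0)(1-s)\ge\frac{\Delta^2}{128}(1-s)\ge r^2(1-s).$$

Thus $\xi\in B'$ implies $\mathcal B$. ∎

*Proof of Theorem 2.3.* Take $r,p,R$ as in Lemma 6.3. Since $\omega(\delta/m)\ge\sigma$, we have $pr^2\ge c\delta^2\sigma^2$. Moreover, $\beta=1000\,\sigma m^{3/2}/(\delta\sqrt N)$. Hence (6.1) holds once $N/\log(2N)$ exceeds a large absolute multiple of $m^3/\delta^6$. This is the case for $N=\lceil C(m/\delta^2)^4\rceil$. Finally,

$$\min\{r,\sqrt p\,r^2/\sigma\}\ge c\,\delta^{3/2}\omega(\delta/m),$$

so Lemmas 6.2 and 6.3 give the theorem. ∎

**Remark 6.4.** Lemma 6.2 remains true when $\mathscr D$ is any constant-coefficient operator of positive order on $[0,1]^2$ and $g\in L_2(\mu)$ is arbitrary. Choose an integer $j$ such that the principal symbol does not vanish at $(j,1-j)$. Replace $v$ by $v_k=b_0(y)\cos(2\pi k(t+jy))$ for a large integer $k$. We still have $|v_k|\le1$ and $\|v_k\|^2=1/8$, while $\|\mathscr Dv_k\|\to\infty$.

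Given $\iota>0$, for large $k$ the ratio $\Psi(h_{s,z})^{1/2}/(\varrho\|\mathscr Dv_k\|)$ is within $\iota$ of $s$, uniformly in $(s,z)$. The hard constraint then admits all $s\le\frac12-2\iota$ and excludes all $s>\frac12+2\iota$. The argument for (iii) gives $\varrho|\tilde s-\frac12|\le\max\{|W|/Q,2\iota\varrho\}$, which suffices for small $\iota$. In (6.3), the term $\bar\lambda s^2$ becomes $\bar\lambda(s^2+O(\iota))$. The two margins become $r^2(1/64-O(\iota))$ and $r^2(1/8-O(\iota))$, and they still exceed $6r^2/1000$.

### 6.2. Proof of Theorem 2.4

We take the weight to be a median of the Lagrange multiplier of a localised problem, and we show that the resulting duality gap is small.

Fix $\rho\ge2r_0$ and let $\mathscr G=\{h\in\mathscr H:\|h-u^\star\|\le\rho\}$. We may assume that some $h\in\mathscr H$ has $\Psi(h)\le\tau$ and $\|h-u^\star\|\le r_0$, since otherwise there is nothing to prove. Moving it slightly towards a function with $\Psi<\tau$, we see that $\mathscr G$ meets $\{\Psi<\tau\}$.

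For a sample $S$ of any size, let $\ell_S(h)$ be the sum of the squared residuals of $h$ on $S$. For $\Lambda\ge0$, define

$$V(S)=\inf_{\mathscr G\cap\{\Psi\le\tau\}}\ell_S,\qquad V^+(S)=\inf_{\mathscr G}\big[\ell_S+\Lambda(\Psi-\tau)_+\big],\qquad V^-(S)=\inf_{\mathscr G\cap\{\Psi\le\tau\}}\big[\ell_S+\Lambda(\Psi-\tau)\big].$$

Let $D^\pm=V-V^\pm\ge0$, and let

$$\Lambda^\star(S)=\inf\left\{\frac{\ell_S(h_0)-V(S)}{\tau-\Psi(h_0)}:\ h_0\in\mathscr G,\ \Psi(h_0)<\tau\right\}\in[0,\infty). \tag{6.6}$$

We claim that $\ell_S(h)+\Lambda^\star(S)(\Psi(h)-\tau)\ge V(S)$ for all $h\in\mathscr G$. This is immediate if $\Psi(h)\le\tau$. If $\Psi(h)>\tau>\Psi(h_0)$, the convex combination of $h$ and $h_0$ with weights proportional to $\tau-\Psi(h_0)$ and $\Psi(h)-\tau$ is feasible. By the convexity of $\ell_S$,

$$(\tau-\Psi(h_0))(\ell_S(h)-V(S))+(\Psi(h)-\tau)(\ell_S(h_0)-V(S))\ge0 .$$

Dividing by $\tau-\Psi(h_0)$ and taking the infimum over $h_0$ proves the claim. Consequently,

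$$D^+(S)=0\ \text{ if }\Lambda\ge\Lambda^\star(S),\qquad D^-(S)=0\ \text{ if }\Lambda\le\Lambda^\star(S). \tag{6.7}$$

**Lemma 6.5.** *Let $\lambda=\Lambda/n$. Assume that $\|\tilde h_\tau-u^\star\|\le r_0$, that $\mathcal I(\theta,r_1)$ occurs, and that $\max\{D^+(S_n),D^-(S_n)\}\le G$. Then*

$$\|\hat h_\lambda-\tilde h_\tau\|\le\max\Big\{r_1,\ \frac\rho2,\ \frac{2G}{n\theta\rho}\Big\}.$$

*Proof.* Let $J=\ell_{S_n}+\Lambda(\Psi-\tau)$, which $\hat h_\lambda$ minimises over $\mathscr H$. Since $\tilde h_\tau\in\mathscr G$, we have $J(\tilde h_\tau)\le\ell_{S_n}(\tilde h_\tau)=V(S_n)$. By the definition of $D^\pm$, we also have $J\ge V(S_n)-G$ on $\mathscr G$.

Let $x=\|\hat h_\lambda-\tilde h_\tau\|$, and suppose $x\ge\max\{r_1,\rho/2\}$. With $a=\rho/(2x)$, the function $h_a=\tilde h_\tau+a(\hat h_\lambda-\tilde h_\tau)$ belongs to $\mathscr G$. Hence, by convexity,

$$a\big(J(\tilde h_\tau)-J(\hat h_\lambda)\big)\le J(\tilde h_\tau)-J(h_a)\le G .$$

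The function $J-n\|\cdot\|_n^2$ is convex and $\hat h_\lambda$ minimises $J$, so

$$J(\tilde h_\tau)-J(\hat h_\lambda)\ge n\|\tilde h_\tau-\hat h_\lambda\|_n^2\ge n\theta x^2.$$

The two inequalities give $x\le2G/(n\theta\rho)$. ∎

The next lemma is where $\omega$ enters. Adding a noiseless observation changes the gaps very little, so only the effect of the noise must be controlled. This is the reason for the condition $\varphi(0)=0$ in Definition 2.2.

**Lemma 6.6.** *Let $\alpha=\delta/(128n)$, assume $\sqrt n\rho>\omega(\alpha)$, and put $G=384n\rho^2/\delta$. Let $\Lambda$ be deterministic and $D\in\{D^+,D^-\}$. If $\Pr(D(S_n)=0)\ge1/2$, then $\Pr(D(S_n)\ge G)\le\delta/2$.*

*Proof.* Fix the inputs of a sample, and regard $V$ and $V^\pm$ as functions of its response vector $\mathbf y$. Each is finite and convex, as a partial infimum of a jointly convex function. Each becomes concave after subtracting $|\mathbf y|^2$, as an infimum of affine functions. Thus each has a Lipschitz gradient, with Hessian between $0$ and $2I$ almost everywhere.

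It follows that $\nabla D$ is $2$-Lipschitz. Since

$$0\le D\big(\mathbf y-\tfrac12\nabla D(\mathbf y)\big)\le D(\mathbf y)-\tfrac14|\nabla D(\mathbf y)|^2,$$

we also have $|\nabla D|^2\le4D$. Let $F=D/(G+D)\in[0,1]$. Then

$$|\nabla F|^2\le\frac{4G^2D}{(G+D)^4}\le\frac1G,\qquad|\partial_i^2F|\le\frac{2G}{(G+D)^2}+\frac{8GD}{(G+D)^3}\le\frac4G, \tag{6.8}$$

where the second bound holds almost everywhere on every line in the $i$-th coordinate direction.

Let $(X_{n+1},e_{n+1})$ be an independent copy of $(X,e)$. Let $S^a$ be the sample $S_n$ together with the point $(X_{n+1},u^\star(X_{n+1})+a)$, so that $S_{n+1}=S^{e_{n+1}}$.

First we compare $S_{n+1}$ with $S^0$. Put $w=\sqrt n\rho$, so that $4/G\le w^{-2}$. Conditionally on $S_n$ and $X_{n+1}$, the function $\varphi(a)=F(S^a)-F(S^0)$ belongs to $\Phi_w$. By (2.1), the exchangeability of the $n+1$ observations, and (6.8),

$$\mathbb E\big(F(S_{n+1})-F(S^0)\big)^2\le\alpha+w^2\,\mathbb E\big(\partial_{n+1}F(S_{n+1})\big)^2\le\alpha+\frac{w^2}{(n+1)G}\le\alpha+\frac{\rho^2}G .$$

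Next we compare $S^0$ with $S_n$. None of $V,V^+,V^-$ decreases when a point is added. Testing with a near-minimiser for $S_n$, which belongs to $\mathscr G$, shows that each increases by at most $\rho^2$ in conditional expectation given $S_n$. Since $F\in[0,1]$ is a $G^{-1}$-Lipschitz function of $D$,

$$\mathbb E\big(F(S^0)-F(S_n)\big)^2\le\frac{\mathbb E|D(S^0)-D(S_n)|}G\le\frac{2\rho^2}G .$$

The sample $S_n$, and $S_n$ with one observation replaced by the new one, are both obtained by deleting one point of $S_{n+1}$. The Efron–Stein inequality and exchangeability therefore give

$$\operatorname{Var}F(S_n)\le2n\,\mathbb E\big(F(S_{n+1})-F(S_n)\big)^2\le4n\alpha+\frac{12n\rho^2}G=\frac\delta{16}.$$

On the other hand, comparing two independent copies of $F(S_n)$,

$$\operatorname{Var}F(S_n)\ge\tfrac14\Pr(F(S_n)=0)\Pr\big(F(S_n)\ge\tfrac12\big)\ge\tfrac18\Pr(D(S_n)\ge G).$$

The lemma follows. ∎

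*Proof of Theorem 2.4.* Take $\rho=2r_0+\omega(\delta/(128n))/\sqrt n$. Let $\Lambda$ be a median of $\Lambda^\star(S_n)$, and set $\lambda=\Lambda/n$. By (6.7), each of $D^+(S_n)$ and $D^-(S_n)$ vanishes with probability at least $1/2$. By Lemma 6.6, with probability at least $1-\delta$ both are smaller than $384n\rho^2/\delta$. On this event, Lemma 6.5 gives

$$\|\hat h_\lambda-u^\star\|\le r_0+\max\Big\{r_1,\frac{768\rho}{\theta\delta}\Big\},$$

which implies (2.2). ∎

### 6.3. Proof of the results of Section 3

*Proof of Proposition 3.2.* (a) For $\varphi\in\Phi_w$, a Taylor expansion at $e$ gives $|\varphi(e)|\le|e\varphi'(e)|+e^2/(2w^2)$. We use this when $2e^2\le w^2$, and $|\varphi|\le1$ otherwise. This yields

$$\varphi(e)^2\le w^2\varphi'(e)^2+\min\{1,(2e^2/w^2)^2\}\le w^2\varphi'(e)^2+(\sqrt2|e|/w)^k .$$

Hence every $w$ in the set defining $\omega(\alpha)$ satisfies $\alpha\le\mathbb E(\sqrt2|e|/w)^k$.

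(b) Every bounded $\varphi$ with Lipschitz derivative and $\varphi(0)=0$ has a positive multiple in $\Phi_w$. So $\omega$ is bounded if, and only if, there is $C_H<\infty$ such that $\mathbb E\varphi(e)^2\le C_H\,\mathbb E\varphi'(e)^2$ for all such $\varphi$. Applied to $\varphi-\varphi(0)$, this inequality implies the Poincaré inequality.

Conversely, assume the Poincaré inequality, and let $\varphi_+(x)=\varphi(x)\mathbf 1\{x>0\}$. The functions $x\mapsto\int_0^x\varphi'(a)\min\{1,ja_+\}\,da$ are bounded, have Lipschitz derivative, and converge uniformly to $\varphi_+$ as $j\to\infty$. Therefore

$$\Pr(e\le0)\,\mathbb E\varphi_+(e)^2\le\operatorname{Var}\varphi_+(e)\le C_P\,\mathbb E\varphi'(e)^2,$$

where the first step is the Cauchy–Schwarz inequality. The same argument applies on the negative half-line. Both $\Pr(e\le0)$ and $\Pr(e\ge0)$ are positive because $\mathbb Ee=0$, so $C_H<\infty$.

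(c) There is a closed interval of positive length and probability zero, with positive probability on each side. Let $\chi$ increase smoothly from $0$ to $1$ across it, and let

$$\varphi=\big(\alpha/\operatorname{Var}\chi(e)\big)^{1/2}(\chi-\chi(0)).$$

Then $\varphi'(e)=0$ almost surely and $\mathbb E\varphi(e)^2\ge\alpha$. For small $\alpha$, we have $\varphi\in\Phi_w$ with $w$ a fixed multiple of $\alpha^{-1/4}$.

(d) The density $f$ is even and decreases on $[0,\infty)$. Since $\varphi(x)^2\le x\int_0^x\varphi'^2$ for $x>0$, we get $\int_0^M\varphi^2f\le M^2\int_0^M\varphi'^2f$, and likewise on $[-M,0]$. Thus $\omega(\alpha)\le M$ whenever $\Pr(|e|>M)<\alpha$, which proves the upper bound.

For the lower bound, let $\chi$ increase smoothly from $0$ to $1$ across $[1,2]$, and let $\varphi(x)=\chi(x/M)$. As $M\to\infty$, we have $\mathbb E\varphi(e)^2\asymp M^{-\nu}$, $\mathbb E\varphi'(e)^2=O(M^{-\nu-2})$ and $\sup|\varphi''|=O(M^{-2})$. So Definition 2.2 is met with $w$ and $\alpha$ small fixed multiples of $M$ and $M^{-\nu}$.

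(e) Let $M=\sigma/\sqrt\alpha$ and $\varphi(x)=\sin^2(\pi x/(2M))$. Then $\varphi'(e)=0$, $\mathbb E\varphi(e)^2=\alpha$, and $\varphi\in\Phi_w$ for $w=\sqrt2M/\pi$. ∎

*Proof of Corollary 3.1.* For the lower bound, apply Theorem 2.3 with $m=n/3$ and with $2\delta/c$ in place of $\delta$, where $c$ is the constant of that theorem.

For the upper bound, apply Theorem 2.4 with $\delta/4$ in place of $\delta$, $r_0=8\sigma/\sqrt{\delta n}$, $\theta=1/4$ and $r_1=4\sigma/\sqrt n$. By Definition 2.1, the total probability of failure is at most $\delta/2+2\exp(-n/128)\le\delta$.

The last assertion follows from Proposition 3.2(b) and the monotonicity of $\omega$. ∎

*Proof of Proposition 3.3.* (a) We use the notation of Section 6.2, with

$$\rho^2=4r_0^2+r_0\sigma\sqrt{q/n}+\sigma^2/n,\qquad G=10n\rho^2/\delta.$$

Let $a=\sup_{\mathscr G}(\tau-\Psi)\in(0,\tau]$, choose $h_0\in\mathscr G$ with $\tau-\Psi(h_0)\ge a/2$, and set $\Lambda=G/a$. With $E$ the $q$-dimensional space containing $\mathscr H-u^\star$, let

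$$Z=\big(\ell_{S_n}(h_0)-\ell_{S_n}(u^\star)\big)_++\sup_{f\in E,\ \|f\|\le r_0}2\sum_ie_if(X_i).$$

Expanding the first term, and using an orthonormal basis of $E$ for the second,

$$\mathbb EZ\le n\rho^2+2\sigma\rho\sqrt n+2r_0\sigma\sqrt{nq}\le5n\rho^2.$$

Thus $Z\le G/2$ with probability at least $1-\delta$. If, in addition, $\|\tilde h_\tau-u^\star\|\le r_0$, then $\ell_{S_n}(h_0)-V(S_n)\le Z$. By (6.6), this gives $\Lambda^\star(S_n)\le\Lambda$, so $D^+(S_n)=0$. Moreover, $D^-(S_n)\le\Lambda a=G$ for every sample. Lemma 6.5 concludes the proof.

(b) Let $N=q-1$ and $m=\sqrt N/4$, so that $1\le m\le n/3$. Let $e=\pm\sigma\sqrt m$ with probability $1/(2m)$ each, and $e=0$ otherwise. Put

$$r=R=\sigma\sqrt m/2,\qquad K_0=\{0\},\qquad K_1=\{|z|_1\le R\}.$$

The number of indices $i$ with $e_i\ne0$ and $y_i\in\bigcup_jI_j$ is binomial with parameters $(n,1/n)$. It takes each of the values $0$ and $1$ with probability at least $1/4$. In the first case, $\Gamma\equiv0$. In the second, $\xi$ has a single non-zero coordinate, equal to $\pm2R$, so $\Gamma(s)=(2-s)^2R^2$. Hence $(K_0,K_1)$ is an $(r,1/4,R)$-gap.

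Here $N=16m^2$ and $\beta=\sigma/8$, so (6.1) holds once $q$ exceeds an absolute constant. Since $r\asymp\sigma q^{1/4}$, Lemma 6.2 gives the claim. ∎
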